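# SHORT SIMPLEX PATHS IN POLYTOPES WITH FEW VERTICES, AND THE PIVOT COMPLEXITY OF THE PROLONGED SIMPLEX ALGORITHM

Claude

*Autonomous unpublished manuscript*

This paper shows that the prolonged simplex algorithm for the nucleolus of an $n$-person game takes $2^{n+o(n)}$ pivots in the worst case when its pivots are chosen as well as possible. On some games every pivot rule needs $\Omega(2^n/n^2)$ pivots, and a randomized rule needs at most $2^{n+o(n)}$ pivots in expectation on every game. Behind the upper bound lies a general result: a simple $d$-polytope with $m$ facets and $V$ vertices has monotone diameter at most $m\,d^{O(\log d)}e^{6\sqrt{\ln V}}$. For polytopes whose constraint matrix has integer entries of $o(d)$ bits, this replaces the factor $2^{d-3}$ in Larman's diameter bound by $2^{o(d)}$.

*Key words.* TU-game, nucleolus, simplex method, pivot rule, diameter of polytopes.

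**1. Introduction.** The nucleolus of Schmeidler (1969) is usually computed from a sequence of linear programs. Methods of this kind are found in Maschler, Peleg and Shapley (1979), Dragan (1981), Solymosi (1993) and Benedek, Fliege and Nguyen (2021). Potters, Reijnierse and Ansing (1996) merged the sequence into one *prolonged* run of the primal simplex method, with at most $n-1$ loops for a game with $n$ players. They bounded the cost of a pivot, but not the number of pivots. Their random games with ten players took at most 38 pivots, and they left open whether these special programs behave better in the worst case than general ones.

The programs have dimension $d\le n$ and about $m=2^n$ inequalities. In this range the known results on simplex paths leave a wide gap. Larman (1970) bounded the diameter of a $d$-polytope with $m$ facets by $2^{d-3}m$, and Barnette (1974) improved the constant. Kalai and Kleitman (1992) proved the bound $m^{2+\log_2 d}$. It was sharpened by Todd (2014), Sukegawa (2016) and Liu, Ge and Ye (2026), and Kalai (1992a) treats improving paths. Bonifas et al. (2014) give a bound polynomial in $d$ and the largest subdeterminant, but the subdeterminants of the coalition matrix grow faster than exponentially. For $m=2^d$ the best published bound we know of is Larman's, of order $m^2$. Randomized pivot rules were analyzed by Kalai (1992b), Matoušek, Sharir and Welzl (1996) and Hansen and Zwick (2015). Up to factors polynomial in $m$ their bounds are $\exp(O(\sqrt{d\log m}))$, which is $2^{O(n)}$ here.

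We determine the constant in the exponent. For every game, the prolonged simplex algorithm can be completed in $2^{n+O(\sqrt{n\log n})}$ pivots. For every $n\ge10$ there is a game on which it cannot be completed in fewer than $2^n/(8n^2)$ pivots.

The upper bound is a case of a theorem on polytopes. In a simple $d$-polytope with $m$ facets and $V$ vertices, every vertex is joined to an optimal vertex by an improving path of length at most
$$m\,d^{O(\log d)}\,e^{6\sqrt{\ln V}}.$$
It follows that a polytope $\{x\in\mathbb R^d\mid Ax\le b\}$, where $A$ has $m$ rows and integer entries of at most $\beta$ bits, has diameter at most
$$m\exp\Big(O\big(\sqrt{d(\beta+\log d)}\big)\Big)$$
for every real $b$. For $0/\pm1$ matrices with $2^{\Theta(d)}$ rows this is $m^{1+o(1)}$.

We also give a randomized pivot rule that attains the same exponent for the nucleolus. It needs $2^{n+O(\sqrt n\log^{3/2}n)}$ pivots in expectation. To choose the entering variable it looks only at which variables are nonbasic and which columns are improving, and it never returns to an earlier tableau.

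Our proofs build on the recursion of Kalai and Kleitman and on Kalai's idea of optimizing over a random facet among those that have been reached. The new ingredient is to count vertices. Among any $s$ facets there is one that contains at most a fraction $d/s$ of the vertices. So, where many facets are within reach, the recursion runs out of vertices long before it runs out of dimensions.

Section 2 recalls the algorithm and some facts on polytopes. In §3 we prove that short paths exist. In §4 we give the pivot rule and apply both results to the nucleolus. Section 5 constructs the games that are hard for every rule. We close with the diameter of cores and some open questions.

**2. Preliminaries.** Let $(N,v)$ be a TU-game with $|N|=n$. Following Potters et al. (1996), we assume that $v(\{i\})=0$ for all $i$, that $v\ge0$ and that $v(N)>0$. We write $x(S)=\sum_{i\in S}x_i$. An *imputation* is a vector $x\ge0$ with $x(N)=v(N)$. The *excess* of $S$ at $x$ is $E_S(x)=v(S)-x(S)$. The *core* consists of the imputations at which no excess is positive. The *nucleolus* is the imputation whose decreasingly ordered vector of excesses is lexicographically least.

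*The algorithm.* The prolonged simplex algorithm maintains a polytope $\Pi$, a collection $\mathcal S$ and a number $c$. Initially $\Pi$ is the imputation set, $\mathcal S=2^N\setminus\{\emptyset,N\}$ and $c=\max_{S\in\mathcal S}v(S)$. A *loop* solves the program
$$\text{maximize } t \quad\text{subject to}\quad x\in\Pi,\quad t\ge0,\quad z_S:=c-t-E_S(x)\ge0\quad(S\in\mathcal S) \tag{1}$$
by the primal simplex method. Then $\Pi$ is replaced by the set of optimal $x$, the optimal value is subtracted from $c$, and some coalitions with constant excess on the new $\Pi$ are deleted from $\mathcal S$. The algorithm stops when $\mathcal S$ is empty. We use three properties from §§3 and 4 of Potters et al. (1996). They hold for every choice of pivots.

(A1) A loop starts from a feasible basis in which $t$ is nonbasic. The operations between two loops do not move the point $x$.

(A2) The variables of the tableau are $x$, $z$ and $t$, all nonnegative. Its equations are equivalent to the definitions of the $z_S$ together with equations of the form $x(S)=\text{constant}$, one of which is $x(N)=v(N)$.

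(A3) There are at most $n-1$ loops.

*Polytopes.* Let $P$ be a simple $d$-polytope and let $\varphi$ be a linear function, not necessarily generic. For a face $G$, let $V(G)$ be its number of vertices and let $\varphi(G)$ be the maximum of $\varphi$ on $G$. A vertex $u$ of $G$ is *optimal in $G$* if $\varphi(u)=\varphi(G)$.

A path along edges is *improving* if $\varphi$ increases strictly along it. It *meets* a facet $F$ of $G$ if one of its vertices lies in $F$. We call $F$ *passed* at $u$ if $\varphi(F)<\varphi(u)$. An improving path never meets a facet again after passing it. The *monotone diameter* is the maximum, over all $\varphi$ and all starting vertices, of the length of a shortest improving path to an optimal vertex.

Faces of simple polytopes are simple, and the following facts are standard.

(S1) Summing over the facets $F$ of $G$, we have $\sum_F V(F)=\dim G\cdot V(G)$.

(S2) If $F$ is a facet of $G$, every facet of $F$ is the intersection of $F$ with another facet of $G$. Hence paths in $F$ that meet $M$ facets of $F$ also meet at least $M$ facets of $G$.

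(S3) If $u$ is optimal in a facet $F$ of $G$ but not in $G$, then the unique edge of $G$ that leaves $F$ at $u$ is improving. At its other end, every facet $F'$ of $G$ with $\varphi(F')\le\varphi(F)$ is passed.

We also need a bound on the number of vertices. The volume argument below is known. Derks and Kuipers (2002) showed in this way that a core has at most $n!$ vertices; for general integer matrices see Gribanov, Malyshev and Shumilov (2022).

LEMMA 1. *Let $P=\{x\in\mathbb R^k\mid Cx=f,\ Ax\le b\}$ be a polytope, where the rows of $C$ are linearly independent and exactly $k-\operatorname{rank}C$ inequalities are tight at each vertex. Suppose that the rows of $C$ and $A$ are integral, and that any $k$ of them have a determinant of absolute value at most $\Delta$. Then $V(P)\le2^kk!\,\Delta$.*

PROOF. For a vertex $u$, let $\Sigma_u$ be the convex hull of the origin, the rows of $C$ and the rows of $A$ that are tight at $u$. This is a $k$-simplex with integral vertices, so its volume is at least $1/k!$. An interior point of $\Sigma_u$, viewed as an objective function, has $u$ as its only maximizer on $P$. So these simplices have disjoint interiors.

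Choose $k$ rows whose determinant is largest in absolute value. By Cramer's rule, every row is a combination of them with coefficients in $[-1,1]$. Hence all $\Sigma_u$ lie in a parallelepiped of volume at most $2^k\Delta$. □

**3. The existence of short paths.** In this section we prove the general bound. All constants hidden in the $O$-notation are absolute.

THEOREM 1. *A simple $d$-polytope, $d\ge2$, with $m$ facets and $V$ vertices has monotone diameter at most $m\,d^{O(\log d)}e^{6\sqrt{\ln V}}$.*

Fix $\varphi$. We measure progress by the number of facets that can be met.

DEFINITION. For a face $G$ and an integer $M\ge1$, let $H(G,M)$ be the least $k$ with the following property. For every vertex $u$ of $G$, the improving paths in $G$ of length at most $k$ that start at $u$ either reach an optimal vertex of $G$ or together meet at least $M$ facets of $G$.

Clearly $H(G,M)=0$ if $M=1$ or if $G$ is a vertex. If $M>m$, an optimal vertex of $P$ can be reached from every vertex in $H(P,M)$ steps.

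CLAIM 1. *Let $\dim G\ge1$, $1\le s\le r$ and $M=2r-s+1$. Then*
$$H(G,M)\le2H(G,r)+1+\max_FH(F,M),$$
*where $F$ runs over the facets of $G$ with $V(F)\le dV(G)/s$, and an empty maximum is $0$.*

PROOF. Let $k$ be the right-hand side, and let $u$ be a vertex from which no optimal vertex of $G$ can be reached in $k$ improving steps. Then the paths of length at most $H(G,r)$ from $u$ meet $r$ facets. Order these $r$ facets by $\varphi(F)$. Among the $s$ highest, let $F$ be one with the fewest vertices. By (S1), $V(F)\le dV(G)/s$.

Walk to a vertex of $F$ and consider the continuations in $F$ of length at most $H(F,M)$. If they meet $M$ facets of $F$, we are done by (S2). Otherwise one of them reaches an optimal vertex of $F$, and by (S3) one more step passes $r-s+1$ of the $r$ facets. From there the paths of length at most $H(G,r)$ meet $r$ facets, none of which was passed. Altogether $2r-s+1$ facets are met within $k$ steps. □

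PROOF OF THEOREM 1. Put $r_0=1$, $s_j=\lfloor\sqrt{r_{j-1}}\rfloor$ and $r_j=2r_{j-1}-s_j+1$. Since $\sqrt r-1\le r/2$, we have $r_j\ge(3/2)^j$. Therefore
$$\frac{r_j}{2r_{j-1}}\ge1-\tfrac12\left(\tfrac23\right)^{(j-1)/2}.$$
The product of the right-hand sides converges to a constant $\gamma>0$, so $r_j\ge\gamma2^j$. Moreover $s_j\ge\frac12e^{(j-1)/5}$. With $j_0=1+\lceil5\ln(2d)\rceil$ this gives
$$d/s_j\le e^{-(j-j_0)/5}\qquad(j>j_0). \tag{2}$$

We first disregard the number of vertices. Claim 1 and induction on the dimension give $H(G,r_j)\le\dim G\cdot(2\max_{G'}H(G',r_{j-1})+1)$. Hence, for all $G$ and $j$,
$$H(G,r_j)+1\le(2d)^j. \tag{3}$$

Now let $\lambda>0$ and define
$$B_{j_0}=(2d)^{j_0},\qquad B_j=\frac{2B_{j-1}}{1-e^{-\lambda(j-j_0)/5}}\quad(j>j_0).$$
We show that $H(G,r_j)+1\le B_jV(G)^\lambda$ for $j\ge j_0$, by induction on $j$ and, for fixed $j$, on $\dim G$. For $j=j_0$ this follows from (3), and for a vertex it is trivial. In the other cases Claim 1 and (2) give
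$$H(G,r_j)+1\le\big(2B_{j-1}+B_je^{-\lambda(j-j_0)/5}\big)V(G)^\lambda=B_jV(G)^\lambda.$$

For $\theta>0$ we have
$$\sum_{i\ge1}-\ln(1-e^{-\theta i})=\sum_{k\ge1}\frac1{k(e^{\theta k}-1)}\le\frac{\pi^2}{6\theta}.$$
Taking $\theta=\lambda/5$, we find $B_j\le2^jd^{j_0}e^{9/\lambda}$. With $\lambda=3/\sqrt{\ln V}$ we obtain
$$H(P,r_j)\le2^jd^{j_0}e^{6\sqrt{\ln V}},$$
and by (3) this also holds for $j<j_0$. Let $j$ be the least index with $r_j>m$. Then $2^j\le2m/\gamma$, and the theorem follows. □

COROLLARY 1. *Let $P=\{x\in\mathbb R^d\mid Ax\le b\}$, $d\ge2$, be a polytope, not necessarily simple or full-dimensional. Suppose that $A$ is an integer matrix with $m$ rows whose $d\times d$ subdeterminants are at most $\Delta$ in absolute value. Then the diameter and the monotone diameter of $P$ are at most*
$$m\exp\Big(O\big(\sqrt{d\log d+\log\Delta}\big)\Big).$$

PROOF. Replace $b$ by $b+(\varepsilon,\varepsilon^2,\dots,\varepsilon^m)$ for small $\varepsilon>0$. The new polytope is simple and $d$-dimensional, so Lemma 1 and Theorem 1 give the bound for it. Now let $\varepsilon\to0$. Every vertex of $P$ is the limit of a vertex of the new polytope, and optimal vertices tend to optimal vertices. An edge tends to a vertex or to an edge with the same direction. So the bound holds for the monotone diameter of $P$. For the diameter, take a function $\varphi$ that is maximized only at the target vertex. □

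If the entries of $A$ have at most $\beta$ bits, then $\Delta\le d!\,2^{\beta d}$. This gives the bound stated in the introduction.

**4. A pivot rule and its performance.** The proof of Claim 1 explores many paths and uses the values $\varphi(F)$ and $V(F)$. A simplex algorithm follows one path and knows none of these values. We replace this knowledge by random choices. The main difficulty is that a randomly chosen facet may lie below all facets met before it, so that optimizing over it passes none of them. The rule overcomes this by repeating its search many times for each facet that it selects.

*The rule.* Fix $p$ with $0<p\le1/17$, and put
$$M_0=1,\qquad M_j=\lfloor M_{j-1}^{1+p}\rfloor+1.$$
A call $\mathrm{WALK}(G,j)$ starts at the current vertex, which lies in the face $G$. It keeps its own *list* of the facets of $G$ met since it began, including those met during its subcalls. The facets are listed in order of first meeting, with ties broken by a fixed numbering.

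The call stops, and its running subcalls are abandoned, as soon as its list has at least $M_j$ entries or the current vertex is optimal in $G$. In particular, it stops at once if $j=0$ or if $G$ is a vertex. Until it stops, it repeats the following *trial* with fresh random choices.

> *With probability $1-p$ (a plain trial):* run $\mathrm{WALK}(G,j-1)$.
>
> *With probability $p$ (a locking trial):*
>
> (a) Draw $i$ uniformly from $\{1,\dots,M_{j-1}\}$. Run $\mathrm{WALK}(G,j-1)$, but abandon it as soon as its list has at least $i$ entries. The $i$th entry $F$ contains the current vertex.
>
> (b) Run $\mathrm{WALK}(F,j)$.
>
> (c) Move along the edge of $G$ that leaves $F$.

If the subcall in (b) lists $M_j$ facets, then by (S2) the call itself has stopped. So step (c) is reached only at a vertex that is optimal in $F$ and not in $G$, and it is improving by (S3).

If $P$ has at most $m$ facets, the rule is to run $\mathrm{WALK}(P,J)$, where $J$ is the least index with $M_J>m$. This call can stop only at an optimal vertex.

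In a nondegenerate tableau, a face through the current vertex is a set of frozen nonbasic variables. Its facets through that vertex correspond to the other nonbasic variables. The vertex is optimal in the face if no unfrozen column is improving. Step (b) freezes one more variable, and step (c) releases it and brings it into the basis.

THEOREM 2. *Let $P$ be a simple $d$-polytope with $V$ vertices and at most $m$ facets, $m\ge2$. Let $L\ge\max\{3,\ \ln m,\ \ln(2^dd!\,V)\}$ and $p=\ln L/(17\sqrt L)$. For every objective function and every starting vertex, the rule reaches an optimal vertex along an improving path of expected length at most*
$$m\exp\big(O(\sqrt L\log L)\big).$$

We first count the trials made directly by one call. This is where the repeated search is used.

CLAIM 2. *Let $j\ge1$, $r=M_{j-1}$, $q=M_j-r$ and $\xi=(q-1)/r$. The expected number of trials of $\mathrm{WALK}(G,j)$ is at most*
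$$R:=\frac{(1+4p)(1+16\xi)}p.$$

PROOF. By induction on $j$ and $\dim G$ we may assume that all subcalls end with probability one. Put $s=\min\{q,\lceil r/4\rceil\}$ and $h=\lceil q/s\rceil$.

At the start of a trial, let $U$ be the list of the call. Draw in advance the run that $\mathrm{WALK}(G,j-1)$ would make if it were not interrupted. Let $Y$ consist of the first $r$ entries of its list, or of all entries if there are fewer. No member of $Y$ is passed at the start of the trial. The type of the trial and the index $i$ are drawn afterwards. Call the trial *stale* if
$$|Y|=r,\qquad|Y\setminus U|<s,\qquad\text{and fewer than $q$ members of $U$ are passed.}$$

Consider a plain trial that is not stale. If $|Y|<r$, the subcall reaches an optimal vertex of $G$, so the call stops. If $|Y|=r$ and at least $q$ members of $U$ are passed, then $|U\cup Y|\ge q+r=M_j$, so again the call stops. In the remaining case the call stops or $U$ grows by at least $s$. After the first plain trial we have $|U|\ge r$, unless the call has stopped. So at most $h+1$ trials are plain and not stale. A trial that is not stale is plain with conditional probability $1-p$. Hence the expected number of trials that are not stale is at most
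$$(h+1)/(1-p)\le4h.$$

In a stale trial we have $|Y\cap U|\ge r-s+1$. Order $Y\cap U$ by increasing $\varphi(F)$. Call the trial a *success* if it is locking, and the $i$th entry of $Y$ lies in $Y\cap U$ but is not among the first $s-1$ facets in this order. The conditional probability of a success is at least $p\rho$, where
$$\rho=1-2(s-1)/r>\tfrac12.$$
By (S3), a success ends the call or passes at least $s$ further members of $U$. After $h$ successes no trial is stale. So there are at most $h$ successes, and the expected number of stale trials is at most $h/(p\rho)$.

The expected number of all trials is therefore at most $(1+4p)h/(p\rho)$. It remains to show that $h/\rho\le1+16\xi$. If $s=q$, then $h=1$ and $\xi<1/4$, so $h/\rho=1/(1-2\xi)\le1+4\xi$. If $s<q$, then $\xi\ge1/4$ and $h=\lfloor(q-1)/s\rfloor+1\le4\xi+1\le8\xi$, so $h/\rho\le16\xi$. □

Give a face $G$ of dimension $k$ the weight $w(G)=2^kk!\,V(G)$. By (S1), the weights of its facets satisfy
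$$\sum_Fw(F)=w(G)/2. \tag{4}$$
Let $T_j(G)$ be the expected number of calls, at all depths and including itself, generated by an uninterrupted $\mathrm{WALK}(G,j)$ from the worst starting vertex. Interrupting a call can only reduce the number of calls it generates.

CLAIM 3. *With $\lambda=17p$ and $B_j=M_j(40/p^2)^j$, we have $T_j(G)\le B_jw(G)^\lambda$.*

PROOF. We use induction on $j$ and $\dim G$. If $j=0$ or $G$ is a vertex, then $T_j(G)=1$. Otherwise we use the notation of Claim 2 and its proof. Since $\lambda\le1$, concavity and (4) show that every set $Y$ of at most $r$ facets of $G$ satisfies
$$\frac1r\sum_{F\in Y}w(F)^\lambda\le\Big(\frac{w(G)}{2r}\Big)^\lambda.$$
Each member of $Y$ is locked with probability at most $p/r$. So, given everything that happened before it, a trial generates on average at most $\big(B_{j-1}+pB_j(2r)^{-\lambda}\big)w(G)^\lambda$ calls. By Claim 2,
$$T_j(G)\le\big((R+1)B_{j-1}+pR(2r)^{-\lambda}B_j\big)\,w(G)^\lambda. \tag{5}$$

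We have $1+\xi=(M_j-1)/r\le r^p$. Hence $pR\le e^{4p}(1+\xi)^{16}\le(2r)^{16p}$, and
$$pR(2r)^{-\lambda}\le2^{-p}\le1-p/2.$$
From $p\le1/17$ we also get $R+1\le20(1+\xi)/p\le20M_j/(pr)$. Therefore $(R+1)B_{j-1}\le(p/2)B_j$. Substituting both estimates in (5) proves the claim. □

PROOF OF THEOREM 2. Every pivot follows the end of a different subcall of type (b). So the expected number of pivots is at most
$$T_J(P)\le M_J\,(40/p^2)^J\,e^{17pL}.$$
Here $M_J\le2m^{1+p}\le2me^{pL}$. Since $\log_2M_j\ge(1+p)^{j-1}$ for $j\ge1$, we have $(1+p)^{J-2}\le\log_2m\le2L$. Thus $J=O(p^{-1}\log L)=O(\sqrt L)$. Finally, $\ln(40/p^2)=O(\log L)$ and $pL=O(\sqrt L\log L)$. □

We now return to the nucleolus. The programs (1) may be degenerate, so we choose the leaving variable by the lexicographic ratio test of Dantzig, Orden and Wolfe (1955). Degenerate pivots are included in the count.

THEOREM 3. *For every $n$-person game as in §2, the prolonged simplex algorithm can be completed in at most $2^{n+O(\sqrt{n\log n})}$ pivots. With the rule of this section and the lexicographic ratio test, the expected number of pivots is at most $2^{n+O(\sqrt n\log^{3/2}n)}$.*

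PROOF. Consider one loop. For the variable that is basic in row $l$ at its start, replace the lower bound $0$ by $-\varepsilon^l$, where $\varepsilon>0$ is small. Pivoting with the lexicographic ratio test is pivoting in this perturbed program. Its feasible bases are nondegenerate and are feasible for (1), and its optimal bases are optimal for (1).

The perturbed feasible region is bounded, because $x(N)=v(N)$ and $\mathcal S\ne\emptyset$. So it is a simple polytope of dimension at most $n$ with at most $2^n+n$ facets. By (A2), it is described in the coordinates $(x,t)\in\mathbb R^{n+1}$ by equations and inequalities with coefficients $0$ and $\pm1$. Lemma 1, with $\Delta\le(n+1)!$, gives
$$V\le2^{n+1}\big((n+1)!\big)^2.$$
Hence Theorems 1 and 2 apply with $\ln V\le L=O(n\log n)$, where $L$ depends only on $n$. (In dimension one a single pivot suffices.)

By (A1), only the $t$-column is improving at the start of the loop. So the first pivot brings $t$ into the basis, as the algorithm prescribes. After that $t$ is positive in the perturbed program and stays basic. By (A3), summing over the loops costs a factor of at most $n-1$. □

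**5. Games that are hard for every rule.** We show that the exponent in Theorem 3 cannot be lowered.

THEOREM 4. *For every $n\ge10$ there is an $n$-person game as in §2, with integer values at most $n^34^n$ and a nonempty core, on which every run of the prolonged simplex algorithm makes at least $2^n/(8n^2)$ pivots. This holds for all pivots between feasible bases, improving or not.*

The core will be a segment with direction $a\in\mathbb Z^N$. We need the equations $x(S)=\text{constant}$ with $a(S)=0$ to determine this direction, while $a(S)$ takes almost $2^n$ different values. Put
$$k=\lceil\log_2n\rceil,\qquad\ell=n-2k-1\ge1,\qquad D=2^\ell>\frac{2^n}{8n^2}.$$
For integers $u_1,\dots,u_k\ge0$ and $I\subseteq\{1,\dots,k\}$, let $b_j(I)$ be the coefficient of $2^j$ in the binary expansion of $u(I)=\sum_{i\in I}u_i$. Let $\chi_i(I)$ be $1$ if $i\in I$, and $0$ otherwise.

CLAIM 4. *There are odd positive integers $u_1,\dots,u_k<D$ for which the functions $1,\chi_1,\dots,\chi_k,b_0,\dots,b_{\ell-1}$ are linearly independent over $\mathbb R$.*

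PROOF. We choose the binary digits of the $u_i$ from the lowest position upwards. In position $0$ all digits are $1$. Then $b_0(I)$ is the parity of $|I|$, which is not an affine function of the $\chi_i$.

Suppose that the digits below position $j<\ell$ are chosen. They determine $b_0,\dots,b_{j-1}$ and the carry $\kappa_j(I)$ into position $j$. If $Z$ is the set of indices $i$ that get the digit $1$ in position $j$, then
$$1-2b_j(I)=(-1)^{\kappa_j(I)}(-1)^{|Z\cap I|}.$$
As $Z$ varies, the right-hand sides form an orthogonal basis of the $2^k$-dimensional space of all functions of $I$. So far we have only $1+k+j<n\le2^k$ functions. Hence some choice of $Z$ puts $b_j$ outside their span. □

We give the $n=\ell+2k+1$ players the following weights $a_i$:

- $\ell$ *digit players* have weights $1,2,\dots,2^{\ell-1}$;
- $k$ *carry players* each have weight $D$;
- $k$ *negative players* have weights $-u_1,\dots,-u_k$;
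- the last player has the weight that makes $a(N)=0$.

The last weight is also negative, so no weight is zero. Moreover $|a(S)|\le nD$ for all $S$. Let $\mathcal Z=\{S\subseteq N\mid a(S)=0\}$. This collection is closed under complements and contains no singleton.

CLAIM 5. *If $y\in\mathbb R^N$ and $y(S)=0$ for all $S\in\mathcal Z$, then $y$ is a multiple of $a$. Every integer $j$ with $1\le|j|\le D$ equals $a(S)$ for some $S$ with $|S|\ge2$.*

PROOF. For every $I$ we have $u(I)=\sum_{j<\ell}b_j(I)2^j+\kappa(I)D$ with an integer $0\le\kappa(I)<k$. So the negative players in $I$, the digit players with $b_j(I)=1$ and any $\kappa(I)$ carry players together form a member of $\mathcal Z$.

By Claim 4, $\kappa$ is not identically zero. Exchanging carry players in a coalition with $\kappa(I)>0$ shows that $y$ is constant on the carry players. After subtracting a multiple of $a$, we may assume that this constant is $0$. The equations $y(S)=0$ for the coalitions above now form a linear relation between the $\chi_i$ and the $b_j$. By Claim 4, $y$ vanishes on the negative players and the digit players. Since $N\in\mathcal Z$, it vanishes on the last player too.

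For $1\le j\le D$, take the player of weight $-u_1$ together with digit and carry players of total weight $j+u_1<2D$. This coalition has weight $j$, and its complement has weight $-j$. Both have at least two members. □

PROOF OF THEOREM 4. Let $K=n^2D^2$ and define
$$v(S)=\begin{cases}0&\text{if }|S|=1,\\ K|S|&\text{if }S\in\mathcal Z,\\ K|S|-D^2-a(S)^2&\text{otherwise.}\end{cases}$$
These values are integers between $0$ and $n^34^n$.

At every imputation, the excesses of two complementary members of $\mathcal Z$ add up to $0$. As $\mathcal Z$ contains proper nonempty coalitions, the largest excess of such coalitions is never negative. At a core point all members of $\mathcal Z$ have excess $0$. By Claim 5, a core point therefore has the form
$$x^\sigma=(K,\dots,K)+\sigma a.$$
If $S\notin\mathcal Z$, $|S|\ge2$ and $a(S)=j$, then
$$-E_S(x^\sigma)=D^2+j^2+\sigma j.$$
Taking $j=\pm D$ shows that $|\sigma|\le2D$ on the core. Conversely, if $|\sigma|\le2D$, this expression is at least $(D-|j|)^2\ge0$, and every coordinate of $x^\sigma$ is at least $K-2nD^2>D^2+1$. Hence the core is the segment $\{x^\sigma\mid|\sigma|\le2D\}$.

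On this segment the least value of $-E_S(x^\sigma)$ over $S\notin\mathcal Z$ is
$$g(\sigma)=D^2+\min_{1\le|j|\le D}(j^2+\sigma j).$$
Indeed, all these $j$ occur by Claim 5. Larger $|j|$ do not matter, because the parabola $j^2+\sigma j$ has its minimum in $[-D,D]$. Singletons do not matter, because $g\le D^2+1$.

The concave function $g$ vanishes at $\pm2D$, has its breakpoints at $0,\pm3,\pm5,\dots,\pm(2D-1)$, and has its only maximum at $0$. So
$$Q=\{(\sigma,t)\mid|\sigma|\le2D,\ 0\le t\le g(\sigma)\}$$
is a polygon with $2D+1$ edges. Its top vertex is $D$ edges away from each of the vertices $(\pm2D,0)$.

Now follow any run of the algorithm. After the first loop, $\Pi$ is the core and $c=0$. The loop ends in a basic solution, so $x$ is an endpoint of the core.

In each later loop in which $\mathcal S$ still contains a member of $\mathcal Z$, the feasible region of (1) is $\Pi\times\{0\}$. Such a loop changes neither $\Pi$ nor $c$, and it again ends at an endpoint. It deletes no coalition outside $\mathcal Z$, because these have nonconstant excess on $\Pi$.

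Therefore a loop is reached in which $\mathcal S$ consists of exactly the coalitions outside $\mathcal Z$. Its feasible region is affinely isomorphic to $Q$. By (A1) it starts at $(2D,0)$ or $(-2D,0)$, and it must end at the top vertex. A pivot between feasible bases stays at a vertex or moves to an adjacent one. So this loop makes at least $D$ pivots. □

**6. Final comments.**

*The diameter of the core.* The same exponent describes the graphs of cores.

COROLLARY 2. *For $n\ge12$, the largest diameter of the core of an $n$-person game lies between $2^n/(32n^2)$ and $2^{n+O(\sqrt{n\log n})}$.*

PROOF. The upper bound follows from Corollary 1. For the lower bound, take the game $(N,v)$ of §5 with $n-2$ players and add two players $i'$ and $i''$. Put $W=D^2+1$. For $S\subseteq N$, let $v'(S)=v(S)$ if $S\in\mathcal Z$, and let $v'(S\cup\{i''\})=v(S)+W$ if $S\notin\mathcal Z$. Let $v'(\{i',i''\})=W$ and $v'(N\cup\{i',i''\})=v(N)+W$. All other values are $0$.

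A core point of $v'$ gives $v(N)$ to $N$, so it restricts to some $x^\sigma$. It gives $t\ge0$ to $i'$ and $W-t$ to $i''$. The constraints of the coalitions $S\cup\{i''\}$ read $t\le-E_S(x^\sigma)$ for $S\notin\mathcal Z$, so $(\sigma,t)\in Q$. Conversely, all coordinates are nonnegative on $Q$, so the remaining constraints hold there. The core is thus a polygon with $2D+1$ edges, and its diameter is $D\ge2^n/(32n^2)$. □

*Scope of the results.* Theorem 4 concerns primal pivots that continue from the solution of the previous loop. It gives no lower bound for dual methods, for methods that restart elsewhere, or for the first loop alone. The hard games are degenerate, so the theorem does not conflict with the small pivot counts observed on random games. Likewise, Theorem 3 is a statement about the simplex method, and we do not claim that it gives the fastest way to find the nucleolus. Programs with many constraints can also be solved by sampling constraints, as in Clarkson (1995), without following a feasible path.

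*Open questions.* We do not know whether $2^n$ times a polynomial in $n$ pivots always suffice. Nor do we know whether a deterministic rule that uses only the information of §4 can attain $2^{n+o(n)}$, or whether the first loop alone can force exponentially many pivots under every rule.
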